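\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\mathbb{P}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Open claims and extreme losses: the tail index of the ultimate amount under censoring in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An open insurance claim is censored by the calendar, and the amount paid so far is in general dependent on the ultimate loss. We study the tail of the ultimate loss $X$ when its payment process is observed up to a stopping time. Our main assumption extends the von Mises condition: at high levels, the growth of a claim per unit of settlement hazard has a limiting Laplace exponent $\psi$. Under this assumption and two moment conditions, the tail index is $\gamma_X=\max(\gamma_Z,1/\kappa)$, where $Z$ is the amount paid and $\psi(\kappa)=1$. If $Z$ is of Pareto type and a limiting fraction $p$ of its large values is settled, the Extreme Kaplan--Meier estimator finds the index $\gamma_Z/p$ instead. When $p<1$ and settlement itself carries no payment, the two indices agree if and only if claims cross high levels with vanishing relative overshoot. In that setting the estimator overstates the index in every run-off triangle of bounded length. We construct a consistent estimator from the payment histories. Under further moment and bias conditions, the estimator of $\kappa$ is asymptotically normal and yields asymptotically distribution-free goodness-of-fit tests. With a suitable threshold it attains the minimax rate on second-order classes with $1/\kappa>\gamma_Z$.
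\end{abstract}

\section{Introduction}

Large insurance claims take years to settle, so many of the largest claims in a portfolio are open when the data are analysed. The statistics of censored extremes treats the amount paid on a claim as $Z=\min(X,Y)$, where $X$ is the ultimate loss and $Y$ is independent of $X$. For Pareto-type tails this gives
\begin{equation}\label{eq:classical}
\gamma_X=\gamma_Z/p,
\end{equation}
where $p$ is the limiting fraction of settled claims among the large observations. Relation \eqref{eq:classical} underlies the estimators of \cite{BGDF}, \cite{EFG} and \cite{WW}, and the Extreme Kaplan--Meier (EKM) estimator of \cite{BR}. \cite{BO} prove a functional limit theorem for the EKM estimator, derive goodness-of-fit statistics from it, and apply them to yearly payments on French motor claims over windows of increasing length. Recent work covers strong censoring \citep{NGM} and heteroscedastic losses \citep{BH}, again with censoring placed on the monetary scale.

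In such data, however, observation ends at a date. The censoring level is the amount that the claim itself has reached by then. This paper determines the tail index of $X$ in that situation, decides when \eqref{eq:classical} remains true, and supplies a replacement when it does not.

We describe a claim by an increasing payment process and a settlement time, and allow censoring at any stopping time. Some link between observed and future development is indispensable, since otherwise the claims still open at the end of the window could do anything. Our link is Condition \ref{cond:main}. Its main part says that the intensities of payment and of settlement become proportional at high levels, with a ratio described by a Laplace exponent $\psi$. No Markov property is imposed. For independent censoring the condition reduces to that of von Mises, which \cite{BO} also assume for the normality of their censored Hill estimator. Under Condition \ref{cond:main} we obtain three groups of results.

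First, with tail indices defined through moments, the general form of \eqref{eq:classical} is
\begin{equation}\label{eq:main}
\gamma_X=\max(\gamma_Z,1/\kappa),\qquad \psi(\kappa)=1
\end{equation}
(Theorem \ref{thm:index}). If $1/\kappa>\gamma_Z$, the exponent $\psi$ is non-lattice, and the relative size of the closing payment has a limit law, then $X$ has a regularly varying tail (Theorem \ref{thm:rv}).

Second, suppose that $Z$ is of Pareto type, that $0<p<1$, and that settlement carries no payment. Then the EKM estimator finds the right index exactly when the relative overshoots of high levels vanish, and otherwise its index is too large (Theorem \ref{thm:ekm}). If the number of observed payment dates is bounded, it is always too large (Corollary \ref{cor:triangle}). In an explicit example it reports an infinite mean for a loss with $\gamma_X=1/2$, while the goodness-of-fit statistics behave as for exact Pareto data.

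Third, solving an empirical version of $\psi(\kappa)=1$ gives a consistent estimator of $\gamma_X$, however heavy the censoring, provided that $Z$ is of Pareto type and the settled amounts satisfy a continuity condition (Theorem \ref{thm:cons}). With additional moment and bias conditions we prove a functional limit theorem, which gives confidence intervals for $\kappa$ and tests of the model (Theorem \ref{thm:clt}). Finally, we find the minimax rate on second-order classes with $1/\kappa>\gamma_Z$ (Theorem \ref{thm:minimax}). It has the form found by \cite{HW} for complete data if the development factors have a moment of order $2\kappa$, and it is slower if only a lower moment is assumed. A single observed development year per claim suffices for all of this.

Several ingredients have a history. That the Kaplan--Meier estimator is generally invalid for accumulated costs is well known in health economics \citep{LFEW,Etz}. The usual remedy, inverse probability weighting \citep{BT}, concerns costs incurred within the follow-up horizon. For extremes, \cite{Stupfler} shows that dependence between $X$ and $Y$ can destroy consistency and identifiability, and \cite{BAB} supplement open claims by expert opinion. The equation $\psi(\kappa)=1$ is Cram\'er's. It governs the tails of random recursions \citep{Kesten,Goldie}, of asymptotically homogeneous Markov chains \citep{BK}, and of stopped Markov multiplicative processes \citep{Reed,BeT,BST}. \cite{BeT} also compute the exponent implied by a growth model fitted to a panel, and \cite{CT} estimate Cram\'er roots from independent increments. To our knowledge, relation \eqref{eq:main} for general censored payment processes, the consistency criterion for the EKM estimator, and the resulting theory of inference are new.

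Section \ref{sec:setting} describes the model. Section \ref{sec:tail} treats the tail of the ultimate loss, and Section \ref{sec:ekm} the EKM estimator. Section \ref{sec:app} contains the applications to estimation and testing.

\section{Setting}\label{sec:setting}

Let $(\mathcal F_t)_{t\ge0}$ be a filtration satisfying the usual conditions, where $t$ is development time. A claim consists of a finite stopping time $D$, the settlement time, and an adapted, non-negative, non-decreasing, right-continuous process $V$, the cumulative payment, which is constant on $[D,\infty)$. We set $V_{0-}=0$. Observation ends at a stopping time $C\in[0,\infty]$, typically the age of the claim at the evaluation date. Put
\[
X=V_D,\qquad X_-=V_{D-},\qquad Z=V_{C\wedge D},\qquad \delta=\one\{D\le C\}.
\]
We call $X-X_-$ the closing payment. The data are $n$ independent copies of $\delta$ and of the path $(V_t)_{t\le C\wedge D}$.

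For a non-negative variable $W$ define $\gamma_W$ by $1/\gamma_W=\sup\{s\ge0:\E W^s<\infty\}$. This is the usual tail index when $W$ has a regularly varying tail. Throughout we assume that
\[
\theta:=1/\gamma_Z\in(0,\infty),\qquad h(u):=\pr(X_->u,\,\delta=1)>0\quad\text{for all }u.
\]
The sequence $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$, and $c$ denotes a constant that may change from line to line.

For $u>0$ let $T_u=\inf\{t\ge0:V_t>u\}$. Then $t>T_u$ if and only if $V_{t-}>u$. In particular, $\{T_u<D\}=\{X_->u\}$.

\begin{definition}[Growth and settlement measures]
Let $V^c$ be the continuous part of $V$. For $s>0$, the growth measure of a set $I\subset\{t:V_{t-}>0\}$ is
\[
J^s(I)=s\int_I\frac{\dd V^c_t}{V_{t-}}+\sum_{t\in I,\ t<D}\Big\{\Big(\frac{V_t}{V_{t-}}\Big)^s-1\Big\}.
\]
The settlement measure on $(0,\infty)$ is $N(I)=\one\{D\in I\}$, and $A$ is its compensator.
\end{definition}

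The ratios $V_t/V_{t-}$ are the individual development factors of the claim. The point of the definition is that $\dd V_t^s=V_{t-}^sJ^s(\dd t)$ on $(T_u,D)$.

\begin{condition}\label{cond:main}
There are $b\ge0$ and a measure $\Pi$ on $(0,\infty)$ such that, with
\[
\psi(s)=bs+\int_0^\infty(e^{sy}-1)\,\Pi(\dd y),
\]
the following hold for every $s\in(0,\theta)$.
\begin{itemize}
\item[(i)] $\psi(s)<\infty$, and for large $u$ the measure $J^s$ has compensator $\psi_t(s)A(\dd t)$ on $(T_u,\infty)$, where $\psi_t(s)$ is predictable and
\[
|\psi_t(s)-\psi(s)|\le\varepsilon_s(u)\quad\text{for }t>T_u .
\]
Here $\varepsilon_s(u)$ is deterministic and tends to zero as $u\to\infty$.
\item[(ii)] $\E[(X/X_-)^s\mid X_-=v]$ is bounded for large $v$.
\item[(iii)] $\E[V_{T_u}^s;\,T_u<\infty]<\infty$ for every $u$.
\end{itemize}
\end{condition}

Let $\kappa$ be the solution of $\psi(\kappa)=1$, with $\kappa=\infty$ if there is none. It is unique because $\psi$ either vanishes or is strictly increasing where finite. We use (i) through the formula
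\begin{equation}\label{eq:comp}
\E\int H_t\,J^s(\dd t)=\E\int H_t\psi_t(s)\,A(\dd t)=\E[H_D\psi_D(s)],
\end{equation}
valid for predictable $H\ge0$ vanishing outside $(T_u,\infty)$, with $u$ large.

Part (i) does not refer to the clock. Claims may be handled at a speed that depends on their size, their history or the calendar, as long as payments and settlement are sped up together. Parts (ii) and (iii) exclude single payments with a tail heavier than anything visible in the data. For instance, (iii) holds if $\pr(T_u\le C\mid V_{T_u},\,T_u<\infty)$ is bounded away from zero for each $u$, since $V_{T_u}\le Z$ when the crossing is observed.

Independent censoring is a special case. Let $X$ and $Y$ be independent, let $X$ have hazard rate $\lambda$, and take $V_t=t\wedge X$, $D=X$ and $C=Y$, with $Y$ known at time zero. Up to time $D$ we have $J^s(\dd t)=s\dd t/t$ and $A(\dd t)=\lambda(t)\dd t$, so that
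\[
\psi_t(s)=\frac{s}{t\lambda(t)}.
\]
Thus (i) is the von Mises condition $t\lambda(t)\to1/\gamma_X$, with $\psi(s)=\gamma_Xs$, and (ii) and (iii) are trivial. In this model every claim pays continuously and at the same rate. A model with yearly payments is given in Section \ref{sec:example}.

\section{Tail of the ultimate loss}\label{sec:tail}

The results of this section come from comparing the size of open claims at two levels. Define
\[
a_s(u)=\E[V_{T_u}^s;\,X_->u],\qquad 0<s<\theta .
\]
This is finite by Condition \ref{cond:main}(iii) and positive because $h>0$. Moreover,
\begin{equation}\label{eq:abound}
a_s(u)\le\E[X_-^s;\,X_->u].
\end{equation}

\begin{lemma}[Balance between two levels]\label{lem:balance}
Assume Condition \ref{cond:main} and let $0<s<\theta$. For large $u$ and all $v>u$,
\[
a_s(v)-a_s(u)=\E\big[X_-^s(\psi_D(s)-1);\,u<X_-\le v\big].
\]
\end{lemma}
\begin{proof}
Let $O_t=V_t^s\one\{t<D\}$ and $O_\infty=0$, so that $\E O_{T_u}=a_s(u)$. On $(T_u,\infty)$ we have $\dd O_t=V_{t-}^s(J^s-N)(\dd t)$. Integrate over $(T_u,T_v]=\{t:u<V_{t-}\le v\}$, where the integrand is bounded, and apply \eqref{eq:comp}.
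\end{proof}

\begin{theorem}[Tail index of the ultimate loss]\label{thm:index}
Under Condition \ref{cond:main},
\[
\gamma_X=\max(\gamma_Z,1/\kappa).
\]
\end{theorem}
\begin{proof}
Let $0<s<\theta\wedge\kappa$. Then $\psi(s)<1$, and there are $\eta>0$ and $u$ with $\psi_t(s)\le1-\eta$ for $t>T_u$. Lemma \ref{lem:balance} gives $\eta\,\E[X_-^s;u<X_-\le v]\le a_s(u)$ for all $v$, so $\E X_-^s<\infty$. Taking $u$ large, (ii) yields $\E[X^s;X_->u]<\infty$. On $\{X_-\le u\}$, either $X\le u$ or $T_u=D$ and $X=V_{T_u}$. Hence $\E X^s<\infty$ by (iii), which proves $\gamma_X\le\max(\gamma_Z,1/\kappa)$.

Conversely, $X\ge Z$ gives $\gamma_X\ge\gamma_Z$. If $\kappa<s<\theta$, then $\psi(s)>1$, and Lemma \ref{lem:balance} shows that the positive function $a_s$ is eventually non-decreasing. By \eqref{eq:abound} this forces $\E X_-^s=\infty$. Therefore $\gamma_X\ge1/\kappa$.
\end{proof}

There are thus two sources of heavy tails. Either the amounts already paid have the same tail index as the ultimate loss, or a heavier tail is produced by repeated development. In the second case the classical theorem of von Mises extends as well. We call $\psi$ non-lattice if $b>0$ or if $\Pi$ is not concentrated on the multiples of a single number.

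\begin{theorem}[Regular variation of the ultimate loss]\label{thm:rv}
Assume Condition \ref{cond:main}, with $\kappa<\theta$ and $\psi$ non-lattice. Then $\bar F(u)=\pr(X_->u)$ is regularly varying with index $-\kappa$. If, in addition, the law of $X/X_-$ given $X_-=v$ converges to that of a variable $\zeta$ as $v\to\infty$, then $\E\zeta^\kappa<\infty$ and $\pr(X>u)\sim\E[\zeta^\kappa]\,\bar F(u)$.
\end{theorem}

The proof passes to limits along subsequences and solves a convolution equation, a strategy familiar from \cite{DS}. We need the following theorem of \cite{Deny}. Write $\widehat\mu(s)=\int e^{sx}\mu(\dd x)$, and let $U$ be a positive measure on $\mathbb R$ whose support lies in no proper closed subgroup. Then every positive Radon measure with $\mu=\mu*U$ is a mixture of the measures $e^{-sx}\dd x$ over the real $s$ with $\widehat U(s)=1$.

\begin{proof}
The previous proof shows that $\E X_-^s$ is finite for $s<\kappa$ and infinite for $s>\kappa$. In the first case we let $v\to\infty$ in Lemma \ref{lem:balance}, using \eqref{eq:abound}. In the second case the contribution of any bounded range of levels is negligible. Thus, as $u\to\infty$,
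\begin{align}
a_s(u)&\sim(1-\psi(s))\,\E[X_-^s;\,X_->u], &&0<s<\kappa,\label{eq:above}\\
a_s(u)&\sim(\psi(s)-1)\,\E[X_-^s;\,X_-\le u], &&\kappa<s<\theta.\label{eq:below}
\end{align}

We first bound the overshoots. Put
\[
w_s(u)=\frac{a_s(u)}{u^s\bar F(u)}=\E[(V_{T_u}/u)^s\mid X_->u].
\]
For $\kappa<s<s'<\theta$ and large $u$, relation \eqref{eq:below} gives $a_{s'}(u)\le cu^{s'-s}a_s(u)$. With Jensen's inequality we get
\[
w_{s'}(u)\le c\,w_s(u)\le c\,w_{s'}(u)^{s/s'}.
\]
Since $w_{s'}(u)$ is finite, it stays bounded as $u\to\infty$. The same is then true of $w_s(u)$ for every $s\in(0,\theta)$.

Let $\nu_u$ be the law of $\log(V_{T_u}/u)$ given $X_->u$. Let $\mu_u^+$ and $\mu_u^-$ be the restrictions of $\pr(\log(X_-/u)\in\cdot\,)/\bar F(u)$ to $(0,\infty)$ and $(-\infty,0]$. By the bound just proved and \eqref{eq:above}--\eqref{eq:below}, the transforms of $\nu_u$, $\mu_u^+$ and $\mu_u^-$ stay bounded at each point of $(0,\theta)$, $(0,\kappa)$ and $(\kappa,\theta)$, respectively. Every sequence $u\to\infty$ therefore has a subsequence along which the three measures converge vaguely, say to $\nu$, $\mu^+$ and $\mu^-$. The transforms converge as well, because the intervals are open. The limits $\nu$ and $\mu^+$ are probability measures on $[0,\infty)$, the limit $\mu^-$ is carried by $(-\infty,0]$, and
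\begin{equation}\label{eq:transforms}
(1-\psi)\widehat{\mu^+}=\widehat\nu\ \text{ on }(0,\kappa),\qquad
(1-\psi)\widehat{\mu^-}=-\widehat\nu\ \text{ on }(\kappa,\theta).
\end{equation}

Let $S$ be a subordinator with $\E e^{sS_t}=e^{t\psi(s)}$, and set $U=\int_0^\infty e^{-2t}\,\pr(S_t\in\cdot\,)\dd t$. Wherever $\psi<2$ we have $\widehat U=1/(2-\psi)$, and so $(1-\psi)\widehat U=1-\widehat U$. Multiply \eqref{eq:transforms} by $\widehat U$. Since a positive measure is determined by its transform on an open interval where the transform is finite,
\[
\mu^+=\mu^+*U+\nu*U,\qquad \mu^-+\nu*U=\mu^-*U .
\]
Hence $\mu=\mu^++\mu^-$ solves $\mu=\mu*U$. The non-lattice assumption makes Deny's theorem applicable, and $\kappa$ is the only real solution of $\widehat U=1$. So $\mu(\dd x)=ce^{-\kappa x}\dd x$, and $\mu^+$ is the exponential law with rate $\kappa$. This limit does not depend on the subsequence, which proves that $\bar F$ is regularly varying.

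For the last assertion fix $s\in(\kappa,\theta)$, a large $u_0$, and $\eta\in(0,1)$. By (iii), $\pr(X>u,X_-\le u_0)=O(u^{-s})=o(\bar F(u))$. By (ii) and Karamata's theorem, for large $u$,
\[
\pr(X>u,\,u_0<X_-\le\eta u)\le cu^{-s}\E[X_-^s;X_-\le\eta u]\le c\eta^{s-\kappa}\bar F(u).
\]
Given $X_->\eta u$, the pair $(X_-/(\eta u),X/X_-)$ converges in law to a Pareto variable and an independent copy of $\zeta$. Consequently $\pr(X>u,X_->\eta u)/\bar F(u)\to\E[(\zeta\wedge\eta^{-1})^\kappa]$. Let $\eta\to0$, noting that $\E\zeta^s<\infty$ by (ii) and Fatou's lemma.
\end{proof}

\section{Convergence of the EKM estimator for open claims}\label{sec:ekm}

\subsection{Limit and consistency}

Let $Z_{1,n}\le\dots\le Z_{n,n}$ be the ordered amounts paid, with concomitant indicators $\delta_{[i:n]}$. The EKM estimator is
\[
\F_{k,n}(x)=1-\prod_{i\le k:\ Z_{n-i+1,n}\le xZ_{n-k,n}}\Big(1-\frac{\delta_{[n-i+1:n]}}{i}\Big),\qquad x\ge1 .
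\]
We study it when the pairs $(Z,\delta)$ look as the classical theory expects:
\begin{equation}\label{eq:looks}
\begin{gathered}
\pr(Z>u)\text{ is continuous for large $u$ and regularly varying,}\\
\pr(\delta=1\mid Z>u)\to p\in(0,1].
\end{gathered}
\end{equation}

\begin{theorem}[Consistency criterion for the EKM estimator]\label{thm:ekm}
Under \eqref{eq:looks}, $\F_{k,n}(x)\prob1-x^{-p/\gamma_Z}$ uniformly in $x\ge1$. Assume also Condition \ref{cond:main} and that there are no closing payments, that is, $X=X_-$. Then
\begin{equation}\label{eq:overshoot}
\omega(s):=\lim_{u\to\infty}\E[(V_{T_u}/u)^s\mid Z>u]=1+\frac{s-p\theta\psi(s)}{\theta-s},\qquad0<s<\theta,
\end{equation}
and
\[
\gamma_X\le\gamma_Z/p .
\]
Equality holds if $p=1$. If $p<1$, equality holds if and only if $V_{T_u}/u\to1$ in probability given $Z>u$, and in that case $\Pi=0$.
\end{theorem}
\begin{proof}
The first assertion involves only the law of $(Z,\delta)$, and the argument is that of \cite{BO}. By the law of large numbers for binomial variables, regular variation and monotonicity,
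\[
Q_n(x)=\frac1k\sum_{i=1}^n\one\{Z_i>xZ_{n-k,n}\},\qquad Q^1_n(x)=\frac1k\sum_{i=1}^n\delta_i\one\{Z_i>xZ_{n-k,n}\}
\]
converge in probability to $x^{-\theta}$ and $px^{-\theta}$, uniformly in $x\ge1$. For fixed $x$,
\[
-\log(1-\F_{k,n}(x))=-\int_1^x\frac{\dd Q_n^1(y)}{Q_n(y-)}+O_\pr(1/k)\prob p\theta\log x .
\]
Uniformity follows because the limit of $\F_{k,n}$ is a continuous distribution function.

Without closing payments,
\[
(Z^s-V_{T_u}^s)\one\{Z>u\}=\int_{(T_u,C]}V_{t-}^s\,J^s(\dd t).
\]
Since $X_-=Z$ on $\{\delta=1\}$, formula \eqref{eq:comp} gives
\[
\E[Z^s-V_{T_u}^s;\,Z>u]=(\psi(s)+o(1))\,\E[Z^s;\,Z>u,\,\delta=1].
\]
Divide by $u^s\pr(Z>u)$. By Karamata's theorem, the terms $\E[Z^s;Z>u]$ and $\E[Z^s;Z>u,\delta=1]$ contribute $\theta/(\theta-s)$ and $p\theta/(\theta-s)$ in the limit. This proves \eqref{eq:overshoot}.

As $V_{T_u}\ge u$, we have $\omega\ge1$, that is, $\psi(s)\le s/(p\theta)$ on $(0,\theta)$. Hence $\theta\wedge\kappa\ge p\theta$, and Theorem \ref{thm:index} gives $\gamma_Z\le\gamma_X\le\gamma_Z/p$. This also settles the case $p=1$.

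If $p<1$, equality means that $\psi(p\theta)=1$, or equivalently $\omega(p\theta)=1$. This implies that $V_{T_u}/u\to1$ in conditional probability. Conversely, that convergence implies $\omega\equiv1$, since finiteness of $\omega$ on $(0,\theta)$ provides uniform integrability. Then $\psi(s)=s/(p\theta)$, so $\psi(p\theta)=1$ and $\Pi=0$.
\end{proof}

When $\kappa<\theta$, the size of the error can be read off from \eqref{eq:overshoot}:
\[
\frac1{\gamma_X}-\frac p{\gamma_Z}=(\theta-\kappa)(\omega(\kappa)-1).
\]
For data recorded at finitely many dates the overshoot never vanishes.

\begin{corollary}[Run-off triangles]\label{cor:triangle}
Assume Condition \ref{cond:main}, $X=X_-$, and \eqref{eq:looks} with $p<1$. If $V$ takes at most $m$ values on $[0,C]$, for some fixed $m$, then $\gamma_X<\gamma_Z/p$.
\end{corollary}
\begin{proof}
On $\{Z>v\}$ the variable $V_{T_v}$ is one of these $m$ values. Each value lies in $[v,e^\eta v]$ for a set of levels $v$ of logarithmic length at most $\eta$. Therefore
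\[
\int_u^{2u}\pr(Z>v,\,V_{T_v}\le e^\eta v)\frac{\dd v}v\le m\eta\,\pr(Z>u).
\]
If $V_{T_v}/v\to1$ in conditional probability, the left side would be asymptotic to $\pr(Z>u)\int_1^2x^{-\theta-1}\dd x$. This is impossible for small $\eta$.
\end{proof}

The error is inherited by the censored Hill estimators. That of \cite{BGDF} is the Hill estimator of $Z$ divided by $Q_n^1(1)$, so it converges to $\gamma_Z/p$. The integral $\int\log\dd\F_{k,n}$ exceeds $\gamma_Z/p-\eta$ with probability tending to one for every $\eta>0$, as is seen by truncating it.

\subsection{An explicit example}\label{sec:example}

Let $\pr(V_0>v)=v^{-\theta}$ for $v\ge1$. At each of the times $1,2,\dots$, an open claim is settled without payment with probability $q$. Otherwise its cumulative payment is multiplied by an independent copy of a bounded factor $\xi\ge1$. The age $C$ is bounded, integer-valued and independent of the claim, with $\pr(C\ge1)>0$. Condition \ref{cond:main} holds with
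\[
\psi_t(s)=\psi(s)=\frac{1-q}q\,(\E\xi^s-1).
\]
Here $Z=V_0\Gamma$, where $\Gamma$ is bounded and $(\Gamma,\delta)$ is independent of $V_0$. For large $u$ it follows that $\pr(Z>u,\delta=d)=u^{-\theta}\E[\Gamma^\theta;\delta=d]$ for $d=0,1$. Put
\[
\ell=\sum_{j\ge1}\pr(C\ge j)\,\big((1-q)\E\xi^\theta\big)^{j-1}.
\]
Summing over development years gives $\E[\Gamma^\theta;\delta=1]=q\ell$ and $\E\Gamma^\theta=1+q\ell\psi(\theta)$. Hence
\begin{equation}\label{eq:window}
\frac{\gamma_Z}p=\frac{\psi(\theta)}\theta+\frac1{\theta q\ell}.
\end{equation}

Take $\theta=4$, $q=1/2$ and $\xi^2$ uniform on $[1,3]$. Then $\kappa=2$, and $X$ has a regularly varying tail with $\gamma_X=1/2$. For $C=1$ the EKM index is $4/3$, which corresponds to an infinite mean. For $C=m$ it decreases to $5/6$ as $m\to\infty$.

Above a fixed level, $Z$ is exactly Pareto and independent of $\delta$. This is also the law produced by independent Pareto variables $X$ and $Y$ with indices $\gamma_Z/p$ and $\gamma_Z/(1-p)$. Any statistic computed from $\F_{k,n}$, including the Kolmogorov--Smirnov and Cram\'er--von Mises statistics, therefore behaves asymptotically as if the classical model held exactly. This is an instance of the non-identifiability described by \cite{Tsiatis}.

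Formula \eqref{eq:window} also shows that the EKM index falls as the portfolio ages, although the law of $X$ is unchanged. \cite{BO} report a fall at the end of their growing window and suggest tempering or changes in claims handling as causes. The formula offers a third possibility, which we have not tested on their data.

Finally, the sign of the error does depend on the absence of closing payments. If settlement multiplies the amount by a large constant, then $\gamma_X=1/2$ is unchanged, while $p$ is close to one and the EKM index is close to $\gamma_Z=1/4$. The methods of the next section allow closing payments.

\section{Applications}\label{sec:app}

We now estimate $\kappa$ from the payment histories, test the model, and determine the best possible rate. The following condition rules out ties.

\begin{condition}\label{cond:cont}
The function $h$ is continuous and strictly decreasing for large $u$.
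\end{condition}

\subsection{Tail index estimation}

\begin{definition}[Development estimator]
Let $\hat u$ be the $(k+1)$-th largest of the values $\delta_iX_{-,i}$. Define
\[
\hat\psi(s)=\frac1k\sum_{i=1}^nJ_i^s\big((T_{\hat u,i},C_i]\big),
\]
and let $\hat\kappa$ solve $\hat\psi(\hat\kappa)=1$, with $\hat\kappa=\infty$ if $\hat\psi\equiv0$. With $\hat\gamma_Z$ the ordinary Hill estimator based on the $k$ largest $Z_i$, put
\[
\hat\gamma_X=\max(\hat\gamma_Z,1/\hat\kappa).
\]
\end{definition}

For yearly data the recipe is short. Collect all observed claim-years that begin with an open claim above $\hat u$. Record the development factor of each, replacing it by zero if the claim was settled in that year. Then $\hat\kappa$ is the positive power at which these numbers average to one. Under independent censoring, $1/\hat\kappa=k^{-1}\sum_i\log_+(Z_i/\hat u)$, which is the estimator of \cite{BGDF} at the threshold $\hat u$.

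All our error bounds rest on one inequality, proved by a standard argument for increasing processes with bounded potential.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $s>0$, $r\ge1$, and let $I\subset(T_u,\infty)$ be a predictable set on which the compensator of $J^{rs}$ is at most $L\,A(\dd t)$. Then, for $1\le d\le r$,
\[
\E\big[(J^s+N+A)(I)^d\big]\le c\,\pr(D\in I),
\]
where $c$ depends only on $r$ and $L$.
\end{lemma}
\begin{proof}
Let $B_t=(J^s+N+A)(I\cap(0,t])$. For a stopping time $T$ let $\pi_T=\pr(D\in I,D>T\mid\mathcal F_T)$. We have $J^s\le J^{rs}$ and $(a^s-1)^d\le a^{rs}-1$ for $a\ge1$, and the atoms of $N$ and $A$ are at most one. So both $B_\infty-B_T$ and $\sum_{t>T}(\Delta B_t)^d$ have conditional expectation at most $c\pi_T$. We claim that
\begin{equation}\label{eq:induct}
\E[(B_\infty-B_T)^d\mid\mathcal F_T]\le c\pi_T\quad\text{for all stopping times }T.
\end{equation}
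This is known for $d=1$. Suppose it holds with exponent $\max(d-1,1)$. Since $\pi_T\le1$, the optional projection of $(B_\infty-B_t)^{d-1}$ is then bounded by a constant, where Jensen's inequality is used if $d<2$. Now
\begin{align*}
(B_\infty-B_T)^d&\le d\int_{(T,\infty)}(B_\infty-B_{t-})^{d-1}\dd B_t\\
&\le c\sum_{t>T}(\Delta B_t)^d+c\int_{(T,\infty)}(B_\infty-B_t)^{d-1}\dd B_t .
\end{align*}
As $B$ is adapted, the last integrand may be replaced by its optional projection under the conditional expectation. This proves \eqref{eq:induct} by induction on $\lceil d\rceil$. Take $T=0$.
\end{proof}

For $x\in(0,2]$ and large $n$, define $u_n(x)$ by $nh(u_n(x))=kx$, and let
\[
I_n(x)=(T_{u_n(x)},C],\qquad I_n(0)=\emptyset .
\]
These predictable sets increase with $x$, and $\pr(D\in I_n(x))=kx/n$. In sums over claims, each measure is evaluated on the set belonging to the same claim. Put $\hat x=nh(\hat u)/k$. Since $\sum_iN_i(I_n(x))$ is binomial with mean $kx$, we have $\hat x\prob1$. With probability tending to one, $\hat u=u_n(\hat x)$ and $\sum_iN_i(I_n(\hat x))=k$.

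\begin{theorem}[Consistency of the development estimator]\label{thm:cons}
Under Conditions \ref{cond:main} and \ref{cond:cont}, $\hat\psi(s)\prob\psi(s)$ for $0<s<\theta$. If $Z$ has a regularly varying tail, then $\hat\gamma_X\prob\gamma_X$.
\end{theorem}
\begin{proof}
Suppose that Condition \ref{cond:main}(i) holds at $s$ and at $rs$, for some $r\in(1,2]$. Let $I_n\subset I_n(2)$ be predictable sets with $(n/k)\pr(D\in I_n)\to\lambda$. Then
\begin{equation}\label{eq:lln}
\frac1k\sum_{i=1}^nJ_i^s(I_n)\prob\lambda\psi(s).
\end{equation}
Indeed, the mean converges by \eqref{eq:comp}. For independent centred variables and $1\le r\le2$ one has $\E|\sum Y_i|^r\le2\sum\E|Y_i|^r$ \citep{vBE}. With Lemma \ref{lem:moment}, this bounds the $r$-th absolute central moment by $ck^{1-r}$.

For $s<\theta$, apply \eqref{eq:lln} to $I_n(1\pm\eta)$. Monotonicity in $x$ and $\hat x\prob1$ give $\hat\psi(s)\prob\psi(s)$. With probability tending to one, therefore, $\hat\kappa>s$ if $s<\theta\wedge\kappa$, and $\hat\kappa<s$ if $\kappa<s<\theta$. Thus $\theta\wedge\hat\kappa\prob\theta\wedge\kappa$. Under regular variation $\hat\gamma_Z\prob1/\theta$ \citep{Mason}, and Theorem \ref{thm:index} completes the proof.
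\end{proof}

\subsection{Weak convergence and goodness-of-fit statistics}

Condition \ref{cond:main}(i) says in particular that $J^\kappa$ and $N$ balance on every predictable set of high levels. This can be checked against the data. Let a \emph{marker} be a real predictable process $G$, observed up to $C\wedge D$, such that the law of $G_D$ on $\{\delta=1,X_->u\}$ has no atoms for large $u$. The level $G_t=V_{t-}$ is a marker under Condition \ref{cond:cont}. Development time, calendar time and the previous development factor are other natural choices. Integer-valued processes become markers on adding an independent uniform variable drawn at time zero.

\begin{definition}[Residual process]
Let $G_{(1)}<\dots<G_{(k)}$ be the values of $G_D$ for the $k$ settled claims with $X_->\hat u$, and let $G_{(0)}=-\infty$. With $\hat\sigma^2=\hat\psi(2\hat\kappa)-1$, define for $z\in[0,1]$
\[
\mathbb B_n(z)=\frac1{\hat\sigma\sqrt k}\Big(\sum_{i=1}^nJ_i^{\hat\kappa}\big\{t\in(T_{\hat u,i},C_i]:G_{i,t}\le G_{(\lfloor kz\rfloor)}\big\}-\lfloor kz\rfloor\Big).
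\]
\end{definition}

This is a cumulative residual process in the sense of \cite{LWY}. Under independent censoring, with the level as marker, it is the centred total time on test plot of \cite{BP} for the logarithms of the data.

\begin{theorem}[Weak convergence of the estimator and the residual process]\label{thm:clt}
Assume Conditions \ref{cond:main} and \ref{cond:cont} with $\kappa<\infty$. Suppose that Condition \ref{cond:main}(i) holds for all $s\le r\kappa$, for some $r>2$, and that $\sqrt k\,\varepsilon_\kappa(u_n(2))\to0$. Then
\[
\sqrt k(\hat\kappa-\kappa)\dist\mathcal N\Big(0,\frac{\psi(2\kappa)-1}{\psi'(\kappa)^2}\Big),
\]
and the variance is estimated consistently by $\hat\sigma^2/\hat\psi'(\hat\kappa)^2$. For every marker, $\mathbb B_n\dist\mathbb B$ in $\ell^\infty[0,1]$, where $\mathbb B$ is a standard Brownian bridge.
\end{theorem}
\begin{proof}
Put $R=J^\kappa-N$ and $\sigma^2=\psi(2\kappa)-1$. By convexity, $\sigma^2\ge1$.

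We begin with the covariances. For predictable $I,I'\subset I_n(2)$, integration by parts gives
\[
R(I)R(I')=\sum_{t\in I\cap I'}R(\{t\})^2+\int_{I'}J^\kappa(I\cap(0,t))R(\dd t)+\int_IJ^\kappa(I'\cap(0,t))R(\dd t),
\]
because $R$ equals $J^\kappa$ before $D$ and vanishes after $D$. By \eqref{eq:comp}, the mean of each integral is at most $\varepsilon_\kappa(u_n(2))\,\E J^\kappa(I_n(2))=o(k/n)$ in absolute value. Since $(a^\kappa-1)^2=(a^{2\kappa}-1)-2(a^\kappa-1)$, the sum equals $(J^{2\kappa}-2J^\kappa+N)(I\cap I')$. Consequently
\begin{equation}\label{eq:cov}
\E[R(I)R(I')]=\sigma^2\,\pr(D\in I\cap I')+o(k/n).
\end{equation}

Next we prove a limit theorem with deterministic levels. Let $F_n$ be the continuous distribution function of $G_D$ given $D\in I_n(2)$. For $(x,y)\in[0,2]\times[0,1]$ set
\[
I_n(x,y)=\{t\in I_n(x):F_n(G_t)\le y\},\qquad\Lambda_n(x,y)=\frac nk\pr(D\in I_n(x,y)).
\]
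The function $\Lambda_n$ is the distribution function of a measure with margins $\Lambda_n(x,1)=x$ and $\Lambda_n(2,y)=2y$, so it is Lipschitz uniformly in $n$. It suffices to prove the theorem along subsequences on which $\Lambda_n$ converges uniformly to some $\Lambda$. Define
\[
\mathbb W_n(x,y)=k^{-1/2}\sum_{i=1}^nR_i(I_n(x,y)).
\]
Its mean is bounded in absolute value by $2\sqrt k\,\varepsilon_\kappa(u_n(2))\to0$. By \eqref{eq:cov}, its covariance tends to $\sigma^2\Lambda(x\wedge x',y\wedge y')$.

The summands have envelopes $k^{-1/2}(J_i^\kappa+N_i)(I_n(2))$. By Lemma \ref{lem:moment}, their $r$-th moments add up to $O(k^{1-r/2})\to0$. This gives the Lindeberg condition and convergence of the finite-dimensional distributions. Divide the index set into $O(\eta^{-4})$ rectangles with sides at most $\eta^2$. On one rectangle, the oscillation of a summand is at most $k^{-1/2}(J_i^\kappa+N_i)(I''\setminus I')$, where $I'\subset I''$ belong to the lower and upper corners. As $\pr(D\in I''\setminus I')\le3\eta^2k/n$, Lemma \ref{lem:moment} bounds the sum of the mean squared oscillations by $c\eta^2$. The bracketing numbers are thus $O(\eta^{-4})$ uniformly in $n$, and the same bound gives uniform continuity in mean square. These are the hypotheses of the bracketing central limit theorem \citep[Theorem 2.11.9]{VW}. Hence $\mathbb W_n$ converges weakly to a Gaussian process with continuous paths. Since $\hat x\prob1$,
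\begin{equation}\label{eq:W}
\mathbb W_n(\hat x,\cdot)\dist\sigma\,\mathbb W(\Lambda(1,\cdot)),
\end{equation}
where $\mathbb W$ is a standard Brownian motion.

We now insert $\hat\kappa$. By \eqref{eq:lln} and monotonicity in $(x,y)$, for each $s<r\kappa$,
\[
\Psi_n(y,s):=\frac1k\sum_{i=1}^nJ_i^s(I_n(\hat x,y))\prob\Lambda(1,y)\psi(s)\quad\text{uniformly in }y.
\]
These functions are increasing and convex in $s$, and $\Psi_n(1,\cdot)=\hat\psi$. It follows that $\hat\kappa\prob\kappa$, $\hat\sigma\prob\sigma$ and $\hat\psi'(\hat\kappa)\prob\psi'(\kappa)>0$. When $|\hat\kappa-\kappa|<\eta$, the difference quotient of $\Psi_n(y,\cdot)$ between $\kappa$ and $\hat\kappa$ lies between those over $[\kappa-\eta,\kappa]$ and $[\kappa,\kappa+\eta]$. It therefore converges in probability to $\Lambda(1,y)\psi'(\kappa)$, uniformly in $y$. Thus, uniformly in $y$,
\begin{equation}\label{eq:expand}
\frac1{\sqrt k}\sum_{i=1}^n(J_i^{\hat\kappa}-N_i)(I_n(\hat x,y))=\mathbb W_n(\hat x,y)+\sqrt k(\hat\kappa-\kappa)\big(\Lambda(1,y)\psi'(\kappa)+o_\pr(1)\big).
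\end{equation}
At $y=1$ the left side is zero. Hence $\sqrt k(\hat\kappa-\kappa)=-\mathbb W_n(\hat x,1)/\psi'(\kappa)+o_\pr(1)$, which proves the first assertion. By \eqref{eq:W}, the process \eqref{eq:expand} converges to $\sigma\mathbb B(\Lambda(1,\cdot))$, where $\mathbb B(z)=\mathbb W(z)-z\mathbb W(1)$.

Finally, let $y_j=F_n(G_{(j)})$ for $1\le j\le k$. On $\{\hat x\le2\}$, almost surely no $G_{(j)}$ lies in a non-degenerate closed interval on which $F_n$ is constant. So $\hat\sigma\mathbb B_n(j/k)$ is the left side of \eqref{eq:expand} at $y_j$. Moreover, $k^{-1}\sum_iN_i(I_n(\hat x,y))\prob\Lambda(1,y)$ uniformly in $y$, whence $\max_j|\Lambda(1,y_j)-j/k|\prob0$. Uniform continuity of $\mathbb B$ gives $\mathbb B_n\dist\mathbb B$.
\end{proof}

Suppose in addition that $Z$ has a regularly varying tail. If $\kappa<\theta$, then $\hat\gamma_X=1/\hat\kappa$ with probability tending to one, and the theorem gives confidence intervals for $\gamma_X$. No lower bound on $p$ is needed. If $\kappa>\theta$, then $\hat\gamma_X$ equals the Hill estimator with probability tending to one, and the classical theory applies. At $\kappa=\theta$ we claim only consistency for $\hat\gamma_X$.

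\begin{corollary}[Goodness-of-fit statistics]
Under the assumptions of Theorem \ref{thm:clt}, for every marker,
\[
\|\mathbb B_n\|_\infty\dist\|\mathbb B\|_\infty\qquad\text{and}\qquad\int_0^1\mathbb B_n(z)^2\dd z\dist\int_0^1\mathbb B(z)^2\dd z .
\]
\end{corollary}
\begin{proof}
Both functionals are continuous for the uniform norm.
\end{proof}

The ordinary Kolmogorov and Cram\'er--von Mises tables therefore apply, whatever the censoring. With development time as marker, the test compares young and old claims, and so examines within the window the assumption on which the extrapolation rests.

\subsection{Optimal rates}

Fix $\beta>0$, $r>1$, $L\ge1$ and $0<\kappa_0<\kappa_1<\theta$. Let $\mathcal P$ be the class of models satisfying Condition \ref{cond:main} with $\gamma_Z=1/\theta$ and $\kappa\in[\kappa_0,\kappa_1]$, such that $h$ is continuous and strictly decreasing on $[1,\infty)$ and, for all $u\ge1$,
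\begin{equation}\label{eq:class}
h(u)\ge u^{-\theta}/L,\qquad|\psi_t(\kappa)-1|\le Lu^{-\beta}\ \text{ and }\ \psi_t(r\kappa)\le L\quad\text{for }t>T_u .
\end{equation}
It is understood that $J^\kappa$ and $J^{r\kappa}$ have compensators with these densities on $(T_1,\infty)$. The parameter $\beta$ measures the speed of convergence in the von Mises condition, and $r\kappa$ is the order of the moment assumed for the development factors. On $\mathcal P$ we have $\gamma_X=1/\kappa$. Put
\[
r_*=\max\Big(2,\frac r{r-1}\Big),\qquad\rho_n=n^{-\beta/(\theta+r_*\beta)} .
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
With $k=\lceil\rho_n^{-r_*}\rceil$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\pr\big(|1/\hat\kappa-\gamma_X|>M\rho_n\big)=0 .
\]
Conversely, if $L$ is large enough, there is $c_0>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathcal P}\pr\big(|\tilde\gamma-\gamma_X|>c_0\rho_n\big)\ge\frac14,
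\]
where the infimum is over all estimators based on the observed histories. For each integer $m\ge1$, the lower bound holds already for yearly models with $C=m$, with $c_0$ depending on $m$.
\end{theorem}
\begin{proof}
Since $\hat\psi$ is convex and $\hat\psi(0)=0$, the ratio $\hat\psi(s)/s$ is non-decreasing. Comparing its values at $\kappa$ and $\hat\kappa$ gives
\begin{equation}\label{eq:root}
|\kappa/\hat\kappa-1|\le|\hat\psi(\kappa)-1| .
\end{equation}
Let $u=u_n(2)$. By \eqref{eq:class}, $u\ge(n/(2Lk))^{1/\theta}$, so $u^{-\beta}\le c\rho_n$. The event $\{\hat u\ge u\}$ has probability at least $1-c/k$, and on it
\[
k\,|\hat\psi(\kappa)-1|\le\sup_{v\ge u}\Big|\sum_{i=1}^nR_i((T_{v,i},C_i])\Big|,\qquad R=J^\kappa-N .
\]
Write $R(\dd t)=\widetilde R(\dd t)+(\psi_t(\kappa)-1)A(\dd t)$. The second term contributes at most $Lu^{-\beta}\sum_iA_i(I_n(2))$, whose mean is $2kLu^{-\beta}\le ck\rho_n$.

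By optional stopping, $v\mapsto\widetilde R((T_u,T_v\wedge C])$ is a right-continuous martingale with terminal value $\widetilde R(I_n(2))$. The sum of its $n$ independent copies is also a martingale. Let $d=r\wedge2$. Doob's inequality, the von Bahr--Esseen inequality and Lemma \ref{lem:moment} give
\[
\E\sup_{v\ge u}\Big|\sum_{i=1}^n\widetilde R_i((T_{v,i},C_i])\Big|^d\le cn\,\E|\widetilde R(I_n(2))|^d\le ck .
\]
Now $k^{1/d-1}=k^{-1/r_*}\le\rho_n$, and all constants are uniform over $\mathcal P$. Markov's inequality and \eqref{eq:root} prove the upper bound.

For the lower bound we compare two models. Let $\kappa=(\kappa_0+\kappa_1)/2$. Let $P_0$ be the model of Section \ref{sec:example} with $C=m$, $q=1/2$ and $\xi^\kappa$ uniform on $[1,3]$. Its exponent $\psi^{(0)}(s)=\E\xi^s-1$ has root $\kappa$. For small $\epsilon>0$, the model $P_1$ differs from $P_0$ only in the years that start above the level $u_*=\epsilon^{-1/\beta}$.
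\begin{itemize}
\item If $r\ge2$, the settlement probability in those years is $(1-\epsilon)/2$. The exponent there is $\psi^{(1)}=\psi^{(0)}(1+\epsilon)/(1-\epsilon)$.
\item If $r<2$, the factor $\xi$ in those years is replaced, with probability $\eta=\epsilon^{r/(r-1)}$, by the constant $\Xi$ with $\Xi^\kappa=\epsilon^{-1/(r-1)}$. The exponent there is $\psi^{(1)}(s)=(1-\eta)\psi^{(0)}(s)+\eta(\Xi^s-1)$.
\end{itemize}
The second perturbation is the usual one for estimating a mean without a variance, as in \cite{DLLO}.

In both cases, for small $\epsilon$, we have $\epsilon/2\le\psi^{(1)}(\kappa)-1\le3\epsilon$. The derivative of $\psi^{(1)}$ at $\kappa$ stays bounded, because $\eta\,\Xi^\kappa\log\Xi=O(\epsilon\log(1/\epsilon))$. By convexity and the argument for \eqref{eq:root}, the root $\kappa'$ of $\psi^{(1)}=1$ satisfies
\[
c\epsilon\le\kappa-\kappa'\le3\kappa\epsilon .
\]

We check that both models belong to $\mathcal P$. Their factors are bounded, so $\gamma_Z=1/\theta$ and Condition \ref{cond:main} holds. The law of $X_-$ has no atoms, and the claims settled in the first year ensure that $h$ is strictly decreasing on $[1,\infty)$ with $h(u)\ge u^{-\theta}/4$. Under $P_1$, the difference $\psi_t(\kappa')-1$ vanishes above $u_*$ and is $O(\epsilon)=O(u_*^{-\beta})$ below it. Finally, $\eta\,\Xi^{r\kappa}=1$, so both exponents are at most $2\cdot3^r+1$ on $[0,r\kappa]$. Hence \eqref{eq:class} holds for a value of $L$ that does not depend on $\epsilon$ or $m$. By Theorem \ref{thm:index}, the two tail indices differ by at least $c\epsilon$.

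In a year that starts above $u_*$, the Kullback--Leibler divergence of the transition under $P_0$ with respect to that under $P_1$ is $-\frac12\log(1-\epsilon^2)$ in the first case and at most $-\log(1-\eta)$ in the second. Both are at most $2\epsilon^{r_*}$. Under $P_0$, the expected number of such observed years per claim is at most $m\,\pr(3^{m/\kappa}V_0>u_*)\le c\epsilon^{\theta/\beta}$. By the chain rule, the divergence between the laws of the whole sample is at most
\[
cn\,\epsilon^{r_*+\theta/\beta}=c\,(\epsilon/\rho_n)^{r_*+\theta/\beta}.
\]
Take $\epsilon$ to be a small constant multiple of $\rho_n$, so that this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Every test between $P_0$ and $P_1$ then errs with probability at least $1/4$ under one of them, and the lower bound follows.
\end{proof}

For $r\ge2$ the rate is $n^{-\beta/(\theta+2\beta)}$. This is the rate of \cite{HW} for a complete sample with tail exponent $\theta$ and second-order exponent $\beta$, so dependent censoring costs nothing beyond the scarcity of large settled claims. For $r<2$ the difficulty is a different one: a development factor too rare to appear in the sample can still move the tail index.

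\section{Conclusion}

For claims censored in time, and under a von Mises condition on their development together with two moment conditions, the tail index of the ultimate loss is $\max(\gamma_Z,1/\kappa)$. The familiar formula $\gamma_Z/p$ is a special case. When $p<1$ and there are no closing payments, it holds only if large claims cross high levels almost continuously, and it fails for run-off triangles of bounded length. The payment histories contain what is needed to repair it. Under the conditions of Section \ref{sec:app} they give a consistent estimator, optimal rates, and tests with standard critical values.

The results concern the index only. Estimating the scale of the tail, and hence extreme quantiles, requires an assumption on the development of small open claims as well. The optimal $k$ in Theorem \ref{thm:minimax} depends on the class, and we have not studied its data-driven choice or the finite-sample performance of the estimator. Finally, Condition \ref{cond:main} can be tested only at development times that have been observed, and beyond them it remains an assumption.

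\end{document}
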